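\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cee}{{\mathcal E}}
\newcommand{\cff}{{\mathcal F}}
\newcommand{\cll}{{\mathcal L}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\ip}[1]{\langle#1\rangle}
\allowdisplaybreaks

\begin{document}
\title{Small-ball probabilities determine Markov type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\cee,d)$ be a metric space and $p\in(1,2]$. Suppose that there are $K\ge1$ and $\gamma>0$ such that every image $(X_n)$ in $\cee$ of a finite stationary reversible Markov chain satisfies
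\[
\PP\big(d(X_0,X_n)^p\le K^p\,n\,\E d(X_0,X_1)^p\big)\ge\gamma\quad\text{for all }n.
\]
We prove that, however small $\gamma$ is, $\cee$ has Markov type $p$ with constant $O(K/\gamma)$. Moreover, all such chains obey upper Burkholder--Davis--Gundy inequalities of every order and a self-normalized exponential inequality. It follows that weak Markov type $p$ coincides with Markov type $p$, and that Markov type $p$ is inherited through threshold embeddings into arbitrary metric spaces. For connected graphs and $p=2$ it suffices to test nearest-neighbour chains, so edge Markov type $2$ implies Markov type $2$. The proofs rest on a John--Nirenberg inequality for the covering number of a trajectory and use no martingales.
\end{abstract}

\maketitle

\section{Introduction and main results}\label{sec.intro}

The usual way to bound the largest displacement of a stochastic process is to find a martingale and apply the inequalities of Doob or Burkholder--Davis--Gundy. A metric space need not supply any useful martingale. L\^e \cite{Le} showed that John--Nirenberg inequalities can take over this role: for an adapted process in any metric space, conditional first moments of the future displacement control all moments of the running maximum. We bring this point of view to reversible Markov chains and to Markov type, the invariant introduced by Ball \cite{Ball} for the Lipschitz extension problem. In this setting one can start from far less than a first moment. It is enough to know that the chains are slow with some fixed positive probability.

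Throughout, $(\cee,d)$ is a metric space with at least two points, $p\in(1,2]$ and $p'=p/(p-1)$. The letter $C$ stands for absolute constants, $\|\cdot\|_m=(\E|\cdot|^m)^{1/m}$ and $0/0=0$. A \emph{reversible walk} in $\cee$ is a process $X_n=f(Z_n)$, where $Z$ is a stationary reversible Markov chain on a finite set $V$ and $f:V\to\cee$ is any map. We put
\[
D_n=\max_{0\le i,j\le n}d(X_i,X_j)\quad\text{and}\quad S_n=\Big(\sum_{i=1}^nd(X_{i-1},X_i)^p\Big)^{1/p},
\]
so that $\|S_n\|_p^p=n\,\E d(X_0,X_1)^p$. The \emph{Markov type} constant $M_p(\cee)$ and the \emph{weak Markov type} constant $W_p(\cee)$ are the least numbers in $[1,\infty]$ for which
\[
\|d(X_0,X_n)\|_p\le M_p(\cee)\|S_n\|_p,\qquad
\sup_{\lambda>0}\lambda\,\PP(d(X_0,X_n)>\lambda)^{1/p}\le W_p(\cee)\|S_n\|_p
\]
for all reversible walks and all $n$. The space has (weak) Markov type $p$ if the corresponding constant is finite.

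\begin{theorem}\label{thm.main}
Let $K\ge1$ and $\gamma\in(0,1]$. Assume that
\begin{equation}\label{con.small}
\PP\big(d(X_0,X_n)\le K\|S_n\|_p\big)\ge\gamma
\end{equation}
for every reversible walk in $\cee$ and every $n\ge1$. Then $M_p(\cee)\le CK/\gamma$. More precisely, every reversible walk in $\cee$ satisfies, for every $n\ge1$,
\begin{gather}
\|D_n\|_m\le C\frac K\gamma\,m^{1/p'}\|S_n\|_m\quad\text{for }m\in[1,\infty),\label{est.bdg}\\
\|D_n\|_m\le C\frac K\gamma\,9^{1/m}\|S_n\|_m\quad\text{for }m\in(0,1),\label{est.bdg01}\\
\E\exp\bigg[\Big(\frac{\gamma D_n}{CKS_n}\Big)^{p'}\bigg]\le2.\label{est.self}
\end{gather}
\end{theorem}

Conversely, Markov's inequality gives \eqref{con.small} with $K=2M_p(\cee)$ and $\gamma=1/2$. Thus every metric space falls into one of two classes. Either all of its reversible walks satisfy \eqref{est.bdg}--\eqref{est.self} with some fixed $K/\gamma$, or for every $K$ and $\varepsilon>0$ some reversible walk has $d(X_0,X_n)>K\|S_n\|_p$ with probability greater than $1-\varepsilon$.

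The lower bound in \eqref{con.small} has to be uniform. Indeed, the probability is positive for every walk in every space, because the walk may go back and forth along its shortest step. The growth $m^{1/p'}$ is optimal already in $\R$: simple random walk on a long segment of integers has $\|D_n\|_n\ge n/2$ and $S_n=n^{1/p}$. We do not know the optimal dependence on $\gamma$.

Since \eqref{con.small} involves one length scale at a time, it can be checked with maps which respect only that scale. Following \cite{DLP}, we say that $\cee$ \emph{$L$-threshold-embeds} into a metric space $\cff$ if for every $t>0$ there is a nonconstant Lipschitz map $\psi_t:\cee\to\cff$ such that $d(x,y)\ge t$ implies $d_\cff(\psi_t(x),\psi_t(y))\ge\|\psi_t\|_{\mathrm{Lip}}\,t/L$.

\begin{corollary}\label{cor.weak}
Every metric space satisfies $W_p(\cee)\le M_p(\cee)\le CW_p(\cee)$. If $\cee$ $L$-threshold-embeds into a metric space $\cff$, then $M_p(\cee)\le CLM_p(\cff)$.
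\end{corollary}

A graph has \emph{edge Markov type} $p$ if the Markov type inequality holds for those reversible walks which cross one edge at each step. Naor and Peres \cite{NP} found a Cayley graph which has edge Markov type $p$ for every $p<4/3$ but has no Markov type greater than $1$. The case $p=2$ was left open, see \cite[Section 4]{Naor}. We show that there is no such example at this exponent.

\begin{theorem}\label{thm.edge}
Let $\cee$ be a connected unweighted graph with its shortest-path metric, and let $K\ge1$, $\gamma\in(0,1]$. Assume that $\PP(d(X_0,X_n)\le K\sqrt n)\ge\gamma$ for every $n\ge1$ and every reversible walk with $d(X_0,X_1)=1$ a.s. Then $M_2(\cee)\le CK/\gamma^2$. In particular, edge Markov type $2$ implies Markov type $2$, with comparable constants.
\end{theorem}

By Ball's theorem \cite{Ball}, every Lipschitz map from a subset of such a graph into a Hilbert space therefore extends to the whole graph, with the Lipschitz constant multiplied by at most $CK/\gamma^2$.

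The inequalities of \cite{Le} cannot be applied to \eqref{con.small} directly. They require control of the future from each state that the process visits, while \eqref{con.small} is an average over the starting point and says nothing about most of the probability space. We use instead a John--Nirenberg inequality in which the Green energy replaces the supremum over starting points. It is formulated for the following class of measures.

\begin{definition}\label{def.path}
Let $V$ be a finite set with a map $f:V\to\cee$, and write $d(x,y)$ for $d(f(x),f(y))$. A \emph{kernel} is a symmetric $V\times V$ matrix $A$ with nonnegative entries and spectral radius less than $1$. Its Green matrix $G=(I-A)^{-1}=\sum_{n\ge0}A^n$ is positive definite, and we put $\|u\|_G=\ip{u,Gu}^{1/2}$. A \emph{path} is a finite sequence $\omega=(\omega_0,\dots,\omega_\zeta)$ in $V$, where $\zeta\ge0$ always denotes the last index. Its weight is $A(\omega)=\prod_{i=1}^\zeta A(\omega_{i-1},\omega_i)$. For $u,v:V\to[0,\infty)$ we define a measure on paths by
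\[
\mu_{u,v}(\{\omega\})=u(\omega_0)A(\omega)v(\omega_\zeta).
\]
Its total mass is $|\mu_{u,v}|=\ip{u,Gv}$. We call $\mu_u=\mu_{u,u}$ a \emph{path measure} over $\cee$. Finally, we put
\[
\Delta(\omega)=d(\omega_0,\omega_\zeta),\quad D(\omega)=\max_{i,j}d(\omega_i,\omega_j),\quad S(\omega)=\Big(\sum_{i=1}^\zeta d(\omega_{i-1},\omega_i)^p\Big)^{1/p},
\]
and we let $N_r(\omega)$ be the least number of closed balls of radius $r$ which cover $\{f(\omega_0),\dots,f(\omega_\zeta)\}$.
\end{definition}

A stationary reversible chain run until an independent geometric time is distributed according to a path measure. The class of path measures has two useful stability properties. It is preserved by multiplication with $e^{-\theta S^p}$, and by passing to the piece of the path between its first and last visits to a set.

\begin{theorem}\label{thm.jn}
Let $A$ be a kernel, $r\ge0$ and $\beta\in(0,1]$. Assume that
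\begin{equation}\label{con.jn}
\mu_u(\Delta\le r)\ge\beta|\mu_u|\quad\text{for every }u\ge0.
\end{equation}
Then for every $u\ge0$ and every integer $k\ge1$,
\begin{equation}\label{est.jn}
\mu_u(N_{2r}>3k/\beta)\le e^{-k}|\mu_u|.
\end{equation}
\end{theorem}

Theorems \ref{thm.main} and \ref{thm.jn} are proved in Section \ref{sec.proofs}. Section \ref{sec.type} contains the proof of Corollary \ref{cor.weak}, together with applications to $\ell_q$-products and to Markov processes in continuous time. Theorem \ref{thm.edge} is proved in Section \ref{sec.edge}.

\textit{Relation to previous works.}
Weak Markov type $2$ was introduced by Naor, Peres, Schramm and Sheffield \cite[Definition 7.2]{NPSS}. They established it for doubling spaces and planar graphs, and conjectured that these spaces have Markov type $2$. Ding, Lee and Peres \cite{DLP} proved the conjecture by showing that a threshold embedding into a $p$-uniformly smooth Banach space implies Markov type $p$. Their proof controls a family of martingales in the target, one for each scale. Corollary \ref{cor.weak} shows that the weak inequality alone implies the strong one. It also admits targets with no linear structure, such as Alexandrov spaces of nonnegative curvature \cite{Ohta}. For Enflo type, the statement about threshold embeddings is due to Naor \cite[Proposition 1.10]{DLP}. Higher moments of reversible walks in uniformly smooth spaces were bounded in \cite[Theorems 4.4 and 4.5]{NPSS}, again through martingales, and the case $m=p$ of \eqref{est.bdg} is the maximal Markov type inequality of \cite[Section 8]{NPSS}.

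John and Str\"omberg showed that $\mathrm{BMO}$ can be defined by a condition in probability, see \cite{Str}. There the probability of small oscillation cannot be taken below $1/2$, as large multiples of an indicator show. Measuring oscillation by covering numbers is what allows any $\beta>0$ in Theorem \ref{thm.jn}. Several other ingredients are classical. The variational problem in its proof is that of Gauss and Frostman, applied here to a truncated Green matrix; compare the use of energies for hitting estimates in \cite{BPP}. Geometric times appear already in \cite{Ball}. We also use the good-$\lambda$ method \cite{Bur}, as do \cite{DLP,Le}, the method of mixtures \cite{dPLS}, and reductions of electrical networks \cite[Chapter 2]{LP}.

\section{Proofs of main results}\label{sec.proofs}

We begin with a deterministic relation between covering numbers and diameters.

\begin{lemma}\label{lem.chain}
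Every path satisfies $D\le2rN_r+N_r^{1/p'}S$ for every $r\ge0$.
\end{lemma}
\begin{proof}
Fix a covering by $N_r$ balls and two indices $i<j$. Choose a ball which contains $f(\omega_i)$ and move to the last index not exceeding $j$ at which the path is in this ball. If that index is not $j$, make one step along the path and repeat. No ball is used twice. Hence $d(\omega_i,\omega_j)$ is at most $2rN_r$ plus the total length of at most $N_r$ distinct steps. We conclude by H\"older's inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.jn}]
Put $G_r(x,y)=G(x,y)\1_{\{d(x,y)\le r\}}$. Condition \eqref{con.jn} reads
\[
\ip{u,G_ru}\ge\beta\|u\|_G^2\quad\text{for every }u\ge0.
\]
Fix $v\ge0$, and let $w$ maximize $2\ip{w,Gv}-\ip{w,G_rw}$ among nonnegative vectors. A maximizer exists because $G_r$ has nonnegative entries and diagonal entries at least $1$. Increasing one coordinate of $w$, and then rescaling $w$, we find that
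\begin{equation}\label{id.frostman}
G_rw\ge Gv\ \text{ on }V\quad\text{and}\quad\ip{w,G_rw}=\ip{w,Gv}.
\end{equation}
The second relation gives $\beta\|w\|_G^2\le\|w\|_G\|v\|_G$, so that $\|w\|_G\le\|v\|_G/\beta$.

Given a path $\omega$, declare recursively that an index $i$ is \emph{new} if $d(\omega_i,\omega_j)>2r$ for every new index $j<i$. Thus $0$ is new, and whether $i$ is new depends only on $\omega_0,\dots,\omega_i$. Let $J(\omega)$ be the number of new indices. We cut a path at each of its new indices and apply \eqref{id.frostman}. With $\eta$ running over the paths whose last index is new, this gives
\begin{align*}
\int J\,d\mu_{u,v}&=\sum_\eta u(\eta_0)A(\eta)\,Gv(\eta_\zeta)\le\sum_\eta u(\eta_0)A(\eta)\,G_rw(\eta_\zeta)\\
&=\int\#\{i\text{ new}:d(\omega_i,\omega_\zeta)\le r\}\,\mu_{u,w}(d\omega).
\end{align*}
The last integrand is at most $1$, since the points at two new indices are more than $2r$ apart. Therefore
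\begin{equation}\label{est.first}
\int J\,d\mu_{u,v}\le\ip{u,Gw}\le\beta^{-1}\|u\|_G\|v\|_G\quad\text{for all }u,v\ge0.
\end{equation}

Let $\ell=\lceil e/\beta\rceil$. Call a path a \emph{block} if its last index is its $\ell$-th new index. Define $Ru(y)=\sum u(\eta_0)A(\eta)$, where the sum runs over the blocks $\eta$ which end at $y$. A path has $J\ge\ell$ exactly when it begins with a block, and this block is unique. Hence $Ru$ is finite, and \eqref{est.first} yields
\[
\ip{Ru,Gv}=\mu_{u,v}(J\ge\ell)\le e^{-1}\|u\|_G\|v\|_G.
\]
Choosing $v=Ru$, we obtain $\|Ru\|_G\le e^{-1}\|u\|_G$ for every $u\ge0$.

Consider the paths which begin with $k$ consecutive blocks, each starting where the previous one ends, with the new indices determined afresh in each block. Their $\mu_u$-measure is $\ip{R^ku,Gu}\le e^{-k}\|u\|_G^2$. Any other path consists of at most $k-1$ blocks followed by a piece with fewer than $\ell$ new indices. This piece, and each block without its last point, is covered by $\ell-1\le3/\beta$ balls of radius $2r$. This proves \eqref{est.jn}.
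\end{proof}

Next we prove the analogue of Theorem \ref{thm.main} for path measures.

\begin{proposition}\label{prop.path}
Let $K\ge1$ and $\beta\in(0,1]$. Assume that
\begin{equation}\label{con.path}
\mu_u\big(\Delta\le K\|S\|_{L^p(\mu_u)}\big)\ge\beta
\end{equation}
for every path measure $\mu_u$ over $\cee$ such that $u$ is strictly positive and $|\mu_u|=1$. Then for every path measure $\mu$ over $\cee$ and every $q\ge1$,
\[
\|D\|_{L^q(\mu)}\le C\frac K\beta\,q^{1/p'}\|S\|_{L^q(\mu)}.
\]
\end{proposition}
\begin{proof}
Fix an integer $k\ge1$ and put $\Lambda=30Kk^{1/p'}/\beta$.

\textit{Step 1.} We show that every path measure satisfies
\begin{equation}\label{est.tail}
\mu(D>\Lambda\sigma,\ S\le\sigma)\le e^{-k}|\mu|\quad\text{for every }\sigma>0.
\end{equation}
Let $A$ be the kernel of $\mu$, put $s=\sigma k^{-1/p}$ and define the kernel $\tilde A(x,y)=A(x,y)e^{-d(x,y)^p/s^p}$. Its path measures are $\tilde\mu_u=e^{-S^p/s^p}\mu_u$. Let $u\ge0$ and $h=(I-\tilde A)^{-1}u\ge0$. Cutting a path at each of its steps, and using $te^{-t}\le1-e^{-t}$ and $\ip{h,Ah}\le\ip{h,h}$, we get
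\begin{align*}
\int\frac{S^p}{s^p}\,d\tilde\mu_u&=\sum_{x,y}h(x)\tilde A(x,y)\frac{d(x,y)^p}{s^p}h(y)\\
&\le\ip{h,(A-\tilde A)h}\le\ip{h,(I-\tilde A)h}=|\tilde\mu_u|.
\end{align*}
By \eqref{con.path} and homogeneity, $\tilde\mu_u(\Delta\le Ks)\ge\beta|\tilde\mu_u|$ for strictly positive $u$. Both sides are quadratic forms in $u$, so this extends to all $u\ge0$. Theorem \ref{thm.jn}, applied to $\tilde A$ with $2k$ in place of $k$, gives
\[
\tilde\mu_u(N_{2Ks}>6k/\beta)\le e^{-2k}|\tilde\mu_u|\le e^{-2k}|\mu_u|.
\]
On $\{S\le\sigma\}$ the density $e^{-S^p/s^p}$ is at least $e^{-k}$. Hence
\[
\mu_u(N_{2Ks}>6k/\beta,\ S\le\sigma)\le e^{-k}|\mu_u|.
\]
On the rest of $\{S\le\sigma\}$, Lemma \ref{lem.chain} gives $D\le24Ksk/\beta+(6k/\beta)^{1/p'}\sigma\le\Lambda\sigma$. This proves \eqref{est.tail}.

\textit{Step 2.} We localize \eqref{est.tail} to the good-$\lambda$ inequality
\begin{equation}\label{est.good}
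\mu(D>13\lambda,\ S\le\lambda/\Lambda)\le3e^{-k/2}\mu(D>\lambda)\quad\text{for every }\lambda>0.
\end{equation}
Write $\mu=\mu_u$, put $\varepsilon=e^{-k/2}$, and define
\[
B=\{x\in V:\mu_{\delta_x,u}(D>\lambda)>\varepsilon\,Gu(x)\},
\]
where $\delta_x$ is the indicator of $x$. Call a path an \emph{entrance} if it is in $B$ at its last index and at no other. Let $u_B(y)$ be the sum of $u(\eta_0)A(\eta)$ over the entrances $\eta$ which end at $y$. Let $H$ be the set of paths which visit $B$. Cutting at the first visit, we have
\[
\mu(H)=\ip{u_B,Gu}\le\varepsilon^{-1}\sum_yu_B(y)\,\mu_{\delta_y,u}(D>\lambda)\le\varepsilon^{-1}\mu(D>\lambda).
\]
Each path in $H$ decomposes uniquely into an entrance, a middle piece $\xi$ with both ends in $B$, and a reversed entrance. Because $A$ is symmetric, the image of $\mu|_H$ under $\omega\mapsto\xi$ is the path measure $\mu_{u_B}$. In particular $|\mu_{u_B}|=\mu(H)$. Since $S(\xi)\le S(\omega)$, applying \eqref{est.tail} to $\mu_{u_B}$ gives
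\begin{equation}\label{est.middle}
\mu\big(H,\ D(\xi)>\lambda,\ S\le\lambda/\Lambda\big)\le\varepsilon^2\mu(H)\le\varepsilon\mu(D>\lambda).
\end{equation}

Now let $\eta$ be the part of $\omega$ up to its first visit to $B$, with $\eta=\omega$ if $\omega\notin H$. Let $T$ be the first index with $d(\omega_0,\omega_T)>\lambda$, and $T=\infty$ if there is none. Suppose that $S(\omega)\le\lambda$ and $D(\eta)>6\lambda$. Then some point of $\eta$ is farther than $3\lambda$ from $\omega_0$. Every step has length at most $\lambda$, so $d(\omega_0,\omega_T)\le2\lambda$ and that point comes strictly after time $T$. It follows that $\omega_T\notin B$ and that $(\omega_T,\dots,\omega_\zeta)$ has diameter greater than $\lambda$. Cutting at $T$ and using the definition of $B$, we obtain
\begin{equation}\label{est.ends}
\mu\big(D(\eta)>6\lambda,\ S\le\lambda\big)\le\varepsilon\mu(T<\infty)\le\varepsilon\mu(D>\lambda).
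\end{equation}
The measure $\mu$ is invariant under reversal, so the same bound holds for the part of $\omega$ from its last visit to $B$ onwards. A path with $S\le\lambda/\Lambda\le\lambda$ which avoids these two events and the event in \eqref{est.middle} has $D\le6\lambda+\lambda+6\lambda$. This proves \eqref{est.good}.

\textit{Step 3.} Integrating \eqref{est.good} against $q\lambda^{q-1}d\lambda$ yields
\[
13^{-q}\int D^qd\mu\le3e^{-k/2}\int D^qd\mu+\Lambda^q\int S^qd\mu.
\]
The left-hand side is finite because $D$ is bounded. For $k=\lceil10q\rceil$ we have $3e^{-k/2}\le\frac12\cdot13^{-q}$, and the result follows.
\end{proof}

It remains to pass between path measures and walks at a fixed time. The next lemma does this in one direction.

\begin{lemma}\label{lem.fixed}
Let $q\ge1$, and assume that $\|D\|_{L^q(\mu)}\le b\|S\|_{L^q(\mu)}$ for every path measure $\mu$ over $\cee$. Then every reversible walk in $\cee$ satisfies, for $n\ge1$ and $m\in(0,q]$,
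\[
\|D_n\|_m\le9^{\max(1,1/m)}\,b\,\|S_n\|_m\quad\text{and}\quad\|D_n/S_n\|_q\le14b.
\]
\end{lemma}
\begin{proof}
Let $0\le m<q$. We apply the assumption to the path measures $e^{-\theta S^p}\mu$ and integrate against $\theta^{(q-m)/p-1}d\theta$ over $(0,\infty)$. This gives
\[
\int_{\{S>0\}}(D/S)^qS^m\,d\mu\le b^q\int_{\{S>0\}}S^m\,d\mu.
\]
Note that $D=0$ when $S=0$. Using H\"older's inequality for the measure $S^m\mu$ when $m>0$, we obtain
\begin{equation}\label{est.lower}
\int D^md\mu\le b^m\int S^md\mu\ \ (0<m\le q),\qquad\int(D/S)^qd\mu\le b^q|\mu|.
\end{equation}

Let $X=f(Z)$, where $Z$ has transition matrix $P$ and stationary law $\pi$. We may assume that $\pi>0$. For $\rho\in(0,1)$, put
\[
A(x,y)=\rho\,\pi(x)^{1/2}P(x,y)\pi(y)^{-1/2}\quad\text{and}\quad u=((1-\rho)\pi)^{1/2}.
\]
Then $A$ is a kernel, and $\mu_u$ is the law of $(Z_0,\dots,Z_\tau)$, where $\tau$ is independent of $Z$ and $\PP(\tau\ge j)=\rho^j$.

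For $m\ge1$ we take $\rho=e^{-m/n}$. By stationarity, $\|S_{jn}\|_m\le j\|S_n\|_m$. Since $\sum_{j\ge1}je^{1-j}\le3$, we deduce from \eqref{est.lower} that
\[
e^{-m}\E D_n^m\le\E D_\tau^m\le b^m\E S_\tau^m\le b^m\sum_{j\ge1}(je^{1-j})^m\,\E S_n^m\le(3b)^m\E S_n^m.
\]
For $m<1$ we take $\rho=e^{-1/n}$ and use $\E S_{jn}^m\le j\E S_n^m$. The same computation gives $e^{-1}\E D_n^m\le3b^m\E S_n^m$. This proves the first estimate.

For the second, take $\rho=e^{-1/n}$ and $l=\lceil n/2\rceil$. The event $\{l\le\tau\le n\}$ has probability at least $e^{-1}(1-e^{-1/2})\ge1/7$, and on it $D_l/S_n\le D_\tau/S_\tau$. By independence and \eqref{est.lower}, $\|D_l/S_n\|_q\le7b$. By reversibility the same holds with the diameter of $\{X_{n-l},\dots,X_n\}$ in place of $D_l$. The sum of these two diameters is at least $D_n$.
\end{proof}

For the other direction we use electrical networks, which will also be needed in Section \ref{sec.edge}. A \emph{network} on a finite set $V$ consists of symmetric conductances $c(x,y)\ge0$ with $c(x,x)=0$, and of weights $\kappa\ge0$ which do not vanish identically on any connected component. We identify functions on $V$ with diagonal matrices, and put
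\[
\deg(x)=\sum_yc(x,y),\qquad\cll=\deg-c,\qquad\Pi_{c,\kappa}=\kappa(\cll+\kappa)^{-1}\kappa.
\]
We regard $\Pi_{c,\kappa}$ as a measure on $V\times V$, of mass $|\kappa|=\sum_x\kappa(x)$. It is the distribution of the first and last positions of a particle which starts according to $\kappa$ and, when at $x$, moves to $y$ or stops with probabilities proportional to $c(x,y)$ and $\kappa(x)$.

\begin{lemma}\label{lem.net}
\textup{(i)} Let $\mu_u$ be a path measure with $u$ strictly positive and $|\mu_u|=1$. There is a network $(c,\pi)$ on $V$ with $\pi>0$ and $|\pi|=1$ such that $(\omega_0,\omega_\zeta)$ has law $\Pi_{c,\pi}$ and
\[
\int S^pd\mu_u=\sum_{x,y}c(x,y)d(x,y)^p.
\]
\textup{(ii)} Let $(c,\kappa)$ be a network with $\kappa>0$, and let $t\ge1$ be an integer with $t\kappa\ge\deg$. Then $P=I-(t\kappa)^{-1}\cll$ is the transition matrix of a stationary reversible chain $Z$ with marginal $\kappa/|\kappa|$. Moreover, $\Pi_{c,\kappa}/|\kappa|$ is the law of $(Z_0,Z_\tau)$ for an independent time $\tau$ with $\PP(\tau\le t)\ge1/2$.
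\end{lemma}
\begin{proof}
(i) Put $h=Gu$, $\pi=uh$ and $c(x,y)=h(x)A(x,y)h(y)$ for $x\ne y$. The matrix $h(I-A)h$ has off-diagonal entries $-c(x,y)$ and row sums $\pi$, so it equals $\cll+\pi$. Hence $\Pi_{c,\pi}(x,y)=u(x)G(x,y)u(y)$. The formula for $\int S^pd\mu_u$ follows by cutting at each step.

(ii) The first assertion is immediate. Let $\PP(\tau\ge j)=(t/(t+1))^j$. Then $\PP(\tau>t)\le1/e$ and $\E P^\tau=(I+t(I-P))^{-1}=(\cll+\kappa)^{-1}\kappa$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.main}]
Let $\mu_u$ and $(c,\pi)$ be as in Lemma \ref{lem.net}(i). Apply part (ii) with $\kappa=\pi$ and $t$ large. The reversible walk $X=f(Z)$ satisfies, for $n\le t$,
\[
\|S_n\|_p^p=\frac nt\sum_{x,y}c(x,y)d(x,y)^p\le\int S^pd\mu_u.
\]
Conditioning on $\tau$ and using \eqref{con.small}, we obtain \eqref{con.path} with $\beta=\gamma/2$. Proposition \ref{prop.path} and Lemma \ref{lem.fixed}, with $q=\max(m,1)$, now give \eqref{est.bdg} and \eqref{est.bdg01}. The bound on $M_p(\cee)$ is contained in the case $m=p$. They also give $\|D_n/S_n\|_q\le aq^{1/p'}$ for all $q\ge1$, with $a=CK/\gamma$. Hence
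\[
\E\exp\bigg[\Big(\frac{D_n}{6aS_n}\Big)^{p'}\bigg]\le1+\sum_{j\ge1}\frac{(jp')^j}{j!\,6^{jp'}}\le\sum_{j\ge0}\big(ep'6^{-p'}\big)^j\le2,
\]
which is \eqref{est.self}.
\end{proof}

\section{Inequalities for Markov type}\label{sec.type}

We first show that Markov type can be pulled back along maps which are far from injective. The condition below is a scale-by-scale version of the Lipschitz light maps of Cheeger and Kleiner \cite{CK}. An \emph{$r$-chain} is a finite sequence whose consecutive points are at distance at most $r$.

\begin{proposition}\label{prop.light}
Let $L,M\ge1$. Assume that for every $r>0$ there are a metric space $\cff_r$ with $M_p(\cff_r)\le M$ and a $1$-Lipschitz map $\varphi_r:\cee\to\cff_r$ with the following property: every $r$-chain in $\cee$ whose image has diameter at most $r$ has itself diameter at most $Lr$. Then $M_p(\cee)\le CLM$.
\end{proposition}
\begin{proof}
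Let $X$ be a reversible walk in $\cee$. We may assume that $\|S_n\|_p>0$. For each $r$, Theorem \ref{thm.main} applies in $\cff_r$ with $K=2M$ and $\gamma=1/2$. So the diameter of $\{\varphi_r(X_0),\dots,\varphi_r(X_n)\}$ has mean at most $C_1M\|S_n\|_p$, for an absolute constant $C_1\ge1$. Take $r=4C_1M\|S_n\|_p$. With probability at least $1/2$, both this diameter and $S_n$ are at most $r$. On that event $(X_0,\dots,X_n)$ is an $r$-chain, and therefore $d(X_0,X_n)\le Lr$. Thus \eqref{con.small} holds in $\cee$ with $K=4C_1LM$ and $\gamma=1/2$.
\end{proof}

For instance, on a tree the distance to a root has the stated property with $L=3$. So trees have Markov type $2$ because $\R$ does, which recovers \cite[Theorem 1.4]{NPSS}.

\begin{proof}[\bf Proof of Corollary \ref{cor.weak}]
Markov's inequality gives $W_p(\cee)\le M_p(\cee)$. If $W_p(\cee)$ is finite, then \eqref{con.small} holds with $K=2W_p(\cee)$ and $\gamma=1/2$, and Theorem \ref{thm.main} gives the reverse bound.

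Given a threshold embedding, let $\varphi_r=\psi_{2Lr}$, and let $\cff_r$ be $\cff$ with its metric divided by $\|\psi_{2Lr}\|_{\mathrm{Lip}}$. Points at distance at least $2Lr$ in $\cee$ are mapped to points at distance at least $2r$ in $\cff_r$. Hence Proposition \ref{prop.light} applies with $2L$ in place of $L$.
\end{proof}

Let $\ell_q^N(\cee)$ denote $\cee^N$ with the metric $(\sum_id(x_i,y_i)^q)^{1/q}$.

\begin{corollary}\label{cor.lq}
For every $q\in[p,\infty)$ and $N\ge1$, we have $M_p(\ell_q^N(\cee))\le Cq^{1/p'}M_p(\cee)$.
\end{corollary}
\begin{proof}
Let $\mu$ be a path measure over $\ell_q^N(\cee)$, and let $D^{(i)},S^{(i)}$ be the functionals of its $i$-th coordinate. We have $D^q\le\sum_i(D^{(i)})^q$ and, by Minkowski's inequality, $\sum_i(S^{(i)})^q\le S^q$. As in the proof of Theorem \ref{thm.main}, condition \eqref{con.path} holds in $\cee$ with $K=2M_p(\cee)$ and $\beta=1/4$. Applying Proposition \ref{prop.path} to each coordinate and summing, we get
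\[
\|D\|_{L^q(\mu)}\le Cq^{1/p'}M_p(\cee)\|S\|_{L^q(\mu)}.
\]
We conclude by Lemma \ref{lem.fixed} with $m=p$.
\end{proof}

For $\cee=\R$ this is the bound $M_2(\ell_q)\le C\sqrt q$ of \cite[Theorem 1.2]{NPSS}, obtained here without uniform smoothness.

The self-normalized estimate needs no integrability, and so it extends directly to general Markov processes. The next result may be compared with the exponential estimates for continuous martingales in \cite[Section 3]{Le}.

\begin{corollary}\label{cor.cont}
Let $\cee$ be separable and of Markov type $2$. Let $(Z_t)_{t\ge0}$ be a stationary reversible Markov process on any state space, and let $f$ be a measurable map into $\cee$ such that $X_t=f(Z_t)$ has right-continuous paths. For $t>0$ put
\[
[X]_t=\limsup_{j\to\infty}\sum_{i=1}^{2^j}d\big(X_{(i-1)2^{-j}t},X_{i2^{-j}t}\big)^2.
\]
Then
\[
\E\exp\bigg(\frac{\sup_{s\le t}d(X_0,X_s)^2}{CM_2(\cee)^2\,[X]_t}\bigg)\le2,
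\]
where the ratio is taken to be $0$ if $[X]_t=\infty$.
\end{corollary}
\begin{proof}
We first extend \eqref{est.self}, with $p=2$, $K=2M_2(\cee)$ and $\gamma=1/2$, to chains on arbitrary state spaces. Let $P$ be the transition operator, which is self-adjoint on $L^2$ of the stationary law. Suppose that $f$ takes finitely many values. Let $E_\alpha$ be the conditional expectation with respect to a finite partition $\alpha$ on whose cells $f$ is constant. Then $E_\alpha PE_\alpha$ defines a stationary reversible chain on the cells, and it converges strongly to $P$ as $\alpha$ is refined. So the laws of the first $n$ steps of the corresponding walks converge, and \eqref{est.self} passes to the limit.

A general $f$ is a pointwise limit of finitely valued maps. The ratio $D_n/S_n$ is a lower semicontinuous function on $\cee^{n+1}$, so Fatou's lemma gives \eqref{est.self} for $f$. Finally, we apply this to $(Z_{i2^{-j}t})_{i\le2^j}$ and let $j\to\infty$, using right-continuity and Fatou's lemma once more.
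\end{proof}

\section{Edge Markov type}\label{sec.edge}

An edge of length $\ell$ and conductance $c$ is electrically equivalent to $\ell$ unit edges of conductance $\ell c$ in series. Both have quadratic energy $\ell^2c$, which explains the special role of $p=2$. To use this observation we must also remove steps of length zero, and arrange that the resulting nearest-neighbour walk spends almost all of its time near the original states.

We recall two standard operations which leave $\Pi_{c,\kappa}$ unchanged. The first is \emph{elimination} of a set of vertices on which $\kappa=0$, which replaces $\cll$ by its Schur complement. It does not increase the degree of any remaining vertex, and it adds conductance between two remaining vertices only if they are joined by a path through the eliminated set. The second is \emph{subdivision} of an edge of conductance $c$ into $j$ edges of conductance $jc$, with $\kappa=0$ at the new vertices. We also need the following stability estimate.

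\begin{lemma}\label{lem.stable}
If $(c,\kappa)$ and $(c,\kappa')$ are networks, then $\|\Pi_{c,\kappa}-\Pi_{c,\kappa'}\|_{\ell^1}\le3\|\kappa-\kappa'\|_{\ell^1}$.
\end{lemma}
\begin{proof}
Put $g=(\cll+\kappa)^{-1}$ and $g'=(\cll+\kappa')^{-1}$. These matrices have nonnegative entries, the rows of $g\kappa$ sum to $1$, and so do the columns of $\kappa'g'$. By the resolvent identity,
\[
\kappa g\kappa-\kappa'g'\kappa'=(\kappa-\kappa')g\kappa+\kappa'g'(\kappa'-\kappa)g\kappa+\kappa'g'(\kappa-\kappa').
\]
In each of the three terms, the absolute values of the entries sum to at most $\|\kappa-\kappa'\|_{\ell^1}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.edge}]
Let $p=2$. Take $\mu_u$ and $(c,\pi)$ as in Lemma \ref{lem.net}(i), and put
\[
s^2=\int S^2d\mu_u=\sum_{x,y}c(x,y)d(x,y)^2,\qquad a=\frac{44}\gamma.
\]
By Proposition \ref{prop.path} and Lemma \ref{lem.fixed}, it suffices to show that
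\begin{equation}\label{est.goal}
\Pi_{c,\pi}(d\le7aKs)\ge\gamma/4.
\end{equation}
If $s\le1/2$, then $\mu_u(S>0)\le s^2\le1/4$ because distances are integers, and \eqref{est.goal} is clear. Assume that $s>1/2$ and put $b=\lceil16a^2s^2\rceil$.

\textit{Step 1.} To each $x\in V$ we attach two new vertices $x',x''$, with conductance $a\pi(x)$ on $xx'$ and $b\pi(x)$ on $x'x''$. We map $x'$ to $f(x)$ and $x''$ to a neighbour of $f(x)$ in the graph. Let $\kappa_0=\pi(x)/2$ at $x'$ and at $x''$, and $\kappa_0=0$ elsewhere. Denote by $\Pi_0$ the measure $\Pi$ of this network.

Let $z',z''$ be the probabilities that the particle, started at $x'$ or $x''$ respectively, reaches $x$ before it stops. They satisfy $(a+b+\frac12)z'=a+bz''$ and $(b+\frac12)z''=bz'$, whence
\[
\frac{z'+z''}2=a(1-z')=\theta,\qquad\text{where}\quad\frac1\theta=1+\frac1a+\frac1{4b+1}.
\]
Thus, of the mass $\pi(x)$ which starts in $\{x',x''\}$, the part $\theta\pi(x)$ reaches $x$ and the rest stops before doing so. From $x$, a move to $x'$ without return has weight $a\pi(x)(1-z')=\theta\pi(x)$. It follows that the projection $x',x''\mapsto x$ sends $\Pi_0$ to $\Pi_{c,\theta\pi}$ plus a measure of mass $1-\theta\le2/a$ on the diagonal. The projection moves each image point by at most $1$. By Lemma \ref{lem.stable},
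\begin{equation}\label{est.gadget}
\Pi_{c,\pi}(d\le r+2)\ge\Pi_0(d\le r)-8/a\quad\text{for every }r\ge0.
\end{equation}

\textit{Step 2.} We modify the network, without changing $\Pi_0$, until all edges have length $1$. Here the length of an edge is the distance between the images of its ends.

First, subdivide each edge $xy$ inside $V$ of length $\ell\ge1$ into $\ell+1$ edges. Map its $\ell$ new vertices, in order, to the points which follow $f(x)$ on a geodesic from $f(x)$ to $f(y)$. Their degrees sum to $2\ell(\ell+1)c(x,y)\le4\ell^2c(x,y)$, and the total over all edges is at most $2s^2$. Now every edge has length at most $1$, and the edges which remain inside $V$ have length $0$.

Next, eliminate $V$. All resulting edges have length at most $2$. The edges $x'x''$ are unchanged, and the other edges contribute at most $a+2s^2$ to the sum of the degrees.

Finally, subdivide each edge of length $0$ or $2$ into two edges, and map the new vertex to a common neighbour of the images of the ends. This multiplies the contribution of such an edge to the sum of the degrees by $4$.

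Call the final conductances $\hat c$. All edges have length $1$, all degrees are positive, $\Pi_{\hat c,\kappa_0}=\Pi_0$, and
\[
\deg=2b\kappa_0+w\quad\text{with}\quad w\ge0,\quad|w|\le4(a+2s^2).
\]

\textit{Step 3.} Put $\kappa=\deg/(2b)$. Then $|\kappa|\ge1$ and $\|\kappa-\kappa_0\|_{\ell^1}\le2(a+2s^2)/b\le1/a$. Apply Lemma \ref{lem.net}(ii) to $(\hat c,\kappa)$ with $t=2b$. The matrix $P$ has zero diagonal, so the resulting reversible walk crosses one edge of the graph at each step. Our hypothesis therefore gives
\[
\Pi_{\hat c,\kappa}\big(d\le K\sqrt{2b}\big)\ge\gamma/2.
\]
By Lemma \ref{lem.stable} and \eqref{est.gadget},
\[
\Pi_{c,\pi}\big(d\le K\sqrt{2b}+2\big)\ge\frac\gamma2-\frac3a-\frac8a=\frac\gamma4.
\]
Since $\sqrt{2b}\le6as$ and $2\le as$, this proves \eqref{est.goal}.

The last assertion of the theorem follows because, by Markov's inequality, edge Markov type $2$ with constant $K/2$ implies the hypothesis with $\gamma=3/4$.
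\end{proof}

\begin{thebibliography}{NPSS06}

\bibitem[Bal92]{Ball} K. Ball, \emph{Markov chains, Riesz transforms and Lipschitz maps}, Geom. Funct. Anal. \textbf{2} (1992), 137--172.

\bibitem[BPP95]{BPP} I. Benjamini, R. Pemantle and Y. Peres, \emph{Martin capacity for Markov chains}, Ann. Probab. \textbf{23} (1995), 1332--1346.

\bibitem[Bur73]{Bur} D. L. Burkholder, \emph{Distribution function inequalities for martingales}, Ann. Probab. \textbf{1} (1973), 19--42.

\bibitem[CK13]{CK} J. Cheeger and B. Kleiner, \emph{Realization of metric spaces as inverse limits, and bilipschitz embedding in $L_1$}, Geom. Funct. Anal. \textbf{23} (2013), 96--133.

\bibitem[dlPLS09]{dPLS} V. H. de la Pe\~na, T. L. Lai and Q.-M. Shao, \emph{Self-normalized processes}, Springer, 2009.

\bibitem[DLP13]{DLP} J. Ding, J. R. Lee and Y. Peres, \emph{Markov type and threshold embeddings}, Geom. Funct. Anal. \textbf{23} (2013), 1207--1229. arXiv:1208.6088.

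\bibitem[L\^e22]{Le} K. L\^e, \emph{Maximal inequalities and weighted BMO processes}, arXiv preprint, November 2022.

\bibitem[LP16]{LP} R. Lyons and Y. Peres, \emph{Probability on trees and networks}, Cambridge University Press, 2016.

\bibitem[Nao12]{Naor} A. Naor, \emph{An introduction to the Ribe program}, Jpn. J. Math. \textbf{7} (2012), 167--233. arXiv:1205.5993.

\bibitem[NP08]{NP} A. Naor and Y. Peres, \emph{Embeddings of discrete groups and the speed of random walks}, Int. Math. Res. Not. IMRN (2008).

\bibitem[NPSS06]{NPSS} A. Naor, Y. Peres, O. Schramm and S. Sheffield, \emph{Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces}, Duke Math. J. \textbf{134} (2006), 165--197. arXiv:math/0410422.

\bibitem[Oht09]{Ohta} S. Ohta, \emph{Markov type of Alexandrov spaces of non-negative curvature}, Mathematika \textbf{55} (2009), 177--189. arXiv:0707.0102.

\bibitem[Str79]{Str} J.-O. Str\"omberg, \emph{Bounded mean oscillation with Orlicz norms and duality of Hardy spaces}, Indiana Univ. Math. J. \textbf{28} (1979), 511--544.

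\end{thebibliography}
\end{document}
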